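# Riccati Recursions for System Level Synthesis: A Short Proof using Orthogonality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fast-SLS algorithm for robust model predictive control updates its controller by minimizing a positive definite quadratic cost over the closed-loop responses of a linear time-varying system. Leeman et al. (2024) showed that this finite-horizon problem has a unique minimizer, given by $N$ independent Riccati recursions. This paper gives a short proof that uses only matrix algebra. We read the recursion as one linear block equation. It implies that the Riccati response has the same inner product with every feasible response, which yields optimality, uniqueness and the optimal value at once. The disturbance matrices may have any number of columns and any rank. An example shows that the projection previously proposed for left-invertible disturbance matrices can produce an infeasible response.

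## 1. Introduction

Robust model predictive control (MPC) becomes less conservative when the feedback is optimized together with the nominal trajectory. For linear time-varying (LTV) systems, disturbance feedback (Goulart et al., 2006) and system level synthesis (SLS) (Anderson et al., 2019) make this joint problem convex, but large. Building on Messerer and Diehl (2021), the fast-SLS algorithm (Leeman et al., 2024) splits it into a trajectory update and a controller update. The speed of the method rests on Theorem 3 of that paper, which solves the controller update by Riccati recursions. These recursions have since been used for nonlinear MPC (Leeman et al., 2025), GPU solvers (Fang and Chou, 2026) and output feedback (Leeman et al., 2026).

The original proof separates the problem by disturbance time and then by column. It concludes by appealing to the solution of the linear quadratic regulator (LQR), which carries the substance of the argument. That solution is usually derived by dynamic programming (Bertsekas, 2005), by elimination in the Karush–Kuhn–Tucker (KKT) system (Rao et al., 1998), or by completion of squares (Åström, 1970, Ch. 8). Tseng et al. (2020) apply dynamic programming directly to the matrix-valued responses.

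We instead treat the controller update as a minimum-norm problem. The ingredients are known. Certifying a point of minimum norm by orthogonality is the elementary half of the projection theorem (Luenberger, 1969, Ch. 3). The block form of the Riccati equation is used in generalized Riccati theory (Ionescu et al., 1999). In continuous time, Aubin-Frankowski (2021) regards the LQR cost as an inner product on trajectories and relates its reproducing kernel to the Riccati matrix. Identity (9) below is a discrete-time analogue of that reproducing property.

**Contribution.** We combine these ideas into a self-contained proof of Theorem 3 of Leeman et al. (2024). The problem is stated in Section 2 and solved in Section 3. The proof has the following properties:

- It multiplies the recursion by two responses and sums the result. It uses no LQR theorem, value function, optimality condition or matrix factorization.
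- It gives optimality and uniqueness in the same line, since the excess cost of a feasible response is its squared distance from the Riccati response.
- It holds for all positive definite weights and all disturbance matrices. This also corrects the formula given for left-invertible disturbance matrices in Remark 3.4 of that paper (Section 4).

Local convergence of the outer fast-SLS iteration is a separate statement (Leeman et al., 2024, Prop. 2), which we neither use nor reprove.

**Notation.** Vertical stacking is written $(a,b)=[a^\top,b^\top]^\top$, and horizontal concatenation is written $[a\;\,b]$. The Frobenius norm is given by $\|X\|_{\mathcal F}^2=\operatorname{tr}(X^\top X)$. We write $X\succ0$ if $X$ is symmetric and positive definite. The $i$-th unit vector is $e_i$.

## 2. Problem setup & System Level Synthesis

Over a horizon $N\ge1$, consider the LTV system

$$x_{k+1}=A_kx_k+B_ku_k+E_kw_k,$$

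with $x_k\in\mathbb R^{n_{\rm x}}$, $u_k\in\mathbb R^{n_{\rm u}}$ and $w_k\in\mathbb R^{n_{\rm w}}$. In SLS, the matrices $\Phi^{\rm x}_{k,j}\in\mathbb R^{n_{\rm x}\times n_{\rm w}}$ and $\Phi^{\rm u}_{k,j}\in\mathbb R^{n_{\rm u}\times n_{\rm w}}$ describe how $w_j$ enters $x_k$ and $u_k$. A *response* $\Phi$ is a collection of blocks

$$\Phi_{k,j}:=(\Phi^{\rm x}_{k,j},\Phi^{\rm u}_{k,j})\quad(0\le j<k<N),\qquad \Phi_{N,j}:=\Phi^{\rm x}_{N,j}\quad(0\le j<N).$$

The controller update is the problem

$$
\begin{aligned}
\min_{\Phi}\quad&\sum_{j=0}^{N-1}\sum_{k=j+1}^{N}\|C_{k,j}\Phi_{k,j}\|_{\mathcal F}^2,\\
\text{s.t.}\quad&\Phi^{\rm x}_{j+1,j}=E_j,&&0\le j<N,\\
&\Phi^{\rm x}_{k+1,j}=[A_k\;\,B_k]\,\Phi_{k,j},&&0\le j<k<N.
\end{aligned}\tag{1}
$$

Our only assumption is that the weights are positive definite:

$$
C_{k,j}^\top C_{k,j}=:\begin{bmatrix}C^{\rm x}_{k,j}&C^{\rm xu}_{k,j}\\ C^{\rm ux}_{k,j}&C^{\rm u}_{k,j}\end{bmatrix}\succ0\quad(k<N),\qquad C_{N,j}^\top C_{N,j}=:C^{\rm x}_{N,j}\succ0.\tag{2}
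$$

The cost in (1) is then the squared norm $\|\Phi\|^2$ of the inner product

$$
\langle\Phi,\Psi\rangle:=\sum_{j=0}^{N-1}\sum_{k=j+1}^{N}\operatorname{tr}\big(\Phi_{k,j}^\top C_{k,j}^\top C_{k,j}\Psi_{k,j}\big).\tag{3}
$$

**Remark 2.1.** Problem (22) of Leeman et al. (2024) is the case of (1) with invertible $E_j$ and

$$
\begin{aligned}
C_{k,j}^\top C_{k,j}&=G_k^\top\operatorname{diag}(\eta_{k,j})G_k+\operatorname{diag}(\bar Q,\bar R),\\
C_{N,j}^\top C_{N,j}&=G_{\rm f}^\top\operatorname{diag}(\eta_{N,j})G_{\rm f}+\bar P.
\end{aligned}
$$

Here $G_k$ and $G_{\rm f}$ are the constraint matrices of the MPC problem, $\eta_{k,j}\ge0$ are dual variables, and $\bar Q,\bar R,\bar P\succ0$. Hence (2) holds.

**Remark 2.2.** The cost printed there also has terms with $k=j$, which vanish by causality. Nothing changes if $\Phi_{j,j}$ is instead read as a free variable. It occurs in no constraint and has a positive definite weight, so its unique optimal value is zero.

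## 3. Short proof of the Riccati solution

This section states and proves the theorem. We then compare the proof with the earlier arguments and count the operations of the recursion.

### 3.1 Controller optimization via orthogonality

The idea is to show that all feasible responses lie in the hyperplane through the Riccati response $\Psi$ that is orthogonal to $\Psi$.

**Theorem 1** (cf. Leeman et al., 2024, Thm. 3). *Suppose that (2) holds, and let $A_k$, $B_k$, $E_j$ be arbitrary. For $j=0,\dots,N-1$ and $j<k<N$, the $N$ independent backward recursions*

$$
\begin{aligned}
S_{N,j}&=C^{\rm x}_{N,j},\\
K_{k,j}&=-\big(C^{\rm u}_{k,j}+B_k^\top S_{k+1,j}B_k\big)^{-1}\big(C^{\rm ux}_{k,j}+B_k^\top S_{k+1,j}A_k\big),\\
S_{k,j}&=C^{\rm x}_{k,j}+A_k^\top S_{k+1,j}A_k+\big(C^{\rm xu}_{k,j}+A_k^\top S_{k+1,j}B_k\big)K_{k,j}
\end{aligned}\tag{4}
$$

*are well defined. The $N$ independent forward propagations*

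$$
\Psi^{\rm x}_{j+1,j}=E_j,\qquad\Psi^{\rm u}_{k,j}=K_{k,j}\Psi^{\rm x}_{k,j},\qquad\Psi^{\rm x}_{k+1,j}=(A_k+B_kK_{k,j})\Psi^{\rm x}_{k,j}\tag{5}
$$

*yield the unique minimizer $\Psi$ of (1). Moreover, every feasible $\Phi$ satisfies*

$$
\|\Phi\|^2=c+\|\Phi-\Psi\|^2,\qquad c:=\sum_{j=0}^{N-1}\operatorname{tr}\big(E_j^\top S_{j+1,j}E_j\big).\tag{6}
$$

**Proof.** Fix $j$ and omit it as a second subscript. With

$$W_k:=C_k^\top C_k+[A_k\;\,B_k]^\top S_{k+1}[A_k\;\,B_k],$$

the equations for $S_k$ and $K_k$ in (4) are the two block rows of

$$
W_k\begin{bmatrix}I\\K_k\end{bmatrix}=\begin{bmatrix}S_k\\0\end{bmatrix}.\tag{7}
$$

If $S_{k+1}\succ0$, then $W_k\succ0$. Its lower right block is therefore invertible, so $K_k$ exists, and (7) gives $S_k=(I,K_k)^\top W_k(I,K_k)\succ0$. Since $S_N\succ0$, the recursion is well defined.

By (5), $\Psi$ is feasible and $\Psi_k=(I,K_k)\Psi^{\rm x}_k$. Let $\Phi$ be any feasible response. Multiply (7) by $\Phi_k^\top$ on the left and by $\Psi^{\rm x}_k$ on the right. Both responses obey the dynamics in (1), so

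$$
\Phi_k^\top C_k^\top C_k\Psi_k+(\Phi^{\rm x}_{k+1})^\top S_{k+1}\Psi^{\rm x}_{k+1}=(\Phi^{\rm x}_k)^\top S_k\Psi^{\rm x}_k.\tag{8}
$$

The sum of (8) over $j<k<N$ telescopes. As $S_N=C_N^\top C_N$ and $\Phi^{\rm x}_{j+1}=\Psi^{\rm x}_{j+1}=E_j$, it reads

$$
\sum_{k=j+1}^{N}\Phi_k^\top C_k^\top C_k\Psi_k=E_j^\top S_{j+1}E_j.\tag{9}
$$

Taking traces and summing over $j$ gives $\langle\Phi,\Psi\rangle=c$ for every feasible $\Phi$, including $\Phi=\Psi$. Hence

$$\|\Phi-\Psi\|^2=\|\Phi\|^2-2c+c,$$

which is (6). Thus $\Psi$ has cost $c$, and every other feasible response has a larger cost. $\square$

**Remark 3.1.** The matrices $E_j$ enter the proof only as the initial value shared by $\Phi$ and $\Psi$. This is why (5) applies unchanged when they are rectangular or rank deficient.

### 3.2 Comparison with earlier proofs

Every complete proof must show that the inverses in (4) exist, as we do after (7). The arguments differ in how they establish optimality and uniqueness.

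Dynamic programming introduces the optimal cost of each tail problem and justifies the Bellman equation. It then shows by induction that these costs are quadratic, solving one minimization per stage. The KKT approach introduces multipliers, shows that the optimality conditions characterize the minimizer, and eliminates the unknowns stage by stage. The proof of Leeman et al. (2024) adds a reduction to vector-valued problems to whichever LQR proof is chosen. None of these steps occurs above.

The closest argument, and the shortest earlier one known to us, is completion of squares, from which we borrow the telescoping sum. Writing $W_k^{\rm u}$ for the lower right block of $W_k$, that argument first verifies the factorization

$$
W_k=\begin{bmatrix}S_k&0\\0&0\end{bmatrix}+[-K_k\;\,I]^\top W_k^{\rm u}\,[-K_k\;\,I].\tag{10}
$$

Telescoping then expresses the excess cost through the residuals $\Phi^{\rm u}_k-K_k\Phi^{\rm x}_k$. Finally, a forward induction shows that these residuals all vanish only for $\Phi=\Psi$.

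Pairing $\Phi$ with $\Psi$, rather than with itself, replaces both the factorization and the forward induction by the one-line expansion of $\|\Phi-\Psi\|^2$. The reason is that $W_k$ is only ever applied to $(I,K_k)$, and the value of that product is the recursion itself.

### 3.3 Scalability

Equations (4) and (5) each take one step for each of the $N(N-1)/2$ pairs $0\le j<k<N$. For $n_{\rm w}\le n_{\rm x}$, a step costs $\mathcal O(n_{\rm x}^3+n_{\rm u}^3)$ operations. Different values of $j$ do not interact. We thus recover the bounds of Leeman et al. (2024) for the controller update: $\mathcal O(N^2(n_{\rm x}^3+n_{\rm u}^3))$ operations in total, and $\mathcal O(N(n_{\rm x}^3+n_{\rm u}^3))$ on each of $N$ cores.

## 4. Numerical example

This section checks Theorem 1 by hand for a rectangular disturbance matrix. Take $N=3$, $n_{\rm x}=2$, $n_{\rm u}=n_{\rm w}=1$, unit weights $C_{k,j}^\top C_{k,j}=I$, and

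$$A_k=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad B_k=E_k=e_1.$$

We consider $j=0$ and omit this subscript.

**Optimal response.** The recursion (4) gives

$$S_3=I,\quad K_2=-\tfrac12e_2^\top,\quad S_2=\operatorname{diag}\big(2,\tfrac32\big),\quad K_1=-\tfrac23e_2^\top,\quad S_1=\operatorname{diag}\big(\tfrac52,\tfrac53\big).$$

The propagation (5) gives

$$\Psi^{\rm x}_1=e_1,\quad\Psi^{\rm u}_1=0,\quad\Psi^{\rm x}_2=e_2,\quad\Psi^{\rm u}_2=-\tfrac12,\quad\Psi^{\rm x}_3=\tfrac12e_1.$$

These blocks have cost $1+0+1+\tfrac14+\tfrac14=\tfrac52=E_0^\top S_1E_0$, in agreement with (9).

**Effect of a projection.** For $E_j$ with a left inverse $E_j^\dagger$, Remark 3.4 of Leeman et al. (2024) keeps the state propagation in (5) but uses the inputs $K_{k,j}E_jE_j^\dagger\Psi^{\rm x}_{k,j}$. Here $K_2E_0=0$, so the modified input at $k=2$ is zero for every choice of left inverse. The dynamics then require the final state $A_2e_2=e_1$, whereas the propagation returns $\tfrac12e_1$. The modified response is therefore infeasible. Recomputing the final state from the modified input restores feasibility, but gives the cost $3>\tfrac52$.

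The projection fails because the state response can leave the range of $E_j$. By Theorem 1, it suffices to omit it. The case of invertible $E_j$ is unaffected.

## 5. Conclusion

With positive definite weights, the controller update of fast-SLS asks for the point of smallest norm in an affine space of responses. Summing the Riccati recursion along two responses shows that the Riccati response is orthogonal to every feasible direction. This proves the theorem of Leeman et al. (2024) without appeal to LQR theory. The same argument gives the optimal value and the exact excess cost of any feasible response, for arbitrary disturbance matrices.
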